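# Exact lexicographic optimization of possibilistic Markov decision processes in subexponential time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lexicographic criteria remove the drowning effect from possibilistic Markov decision processes. The exact algorithm known for them stores all the trajectories of a policy, and takes exponential time even with two states per stage. This article shows that optimal policies can be computed in deterministic subexponential time, on any ordinal scale. For an explicitly given process, let $m$ be the number of terminal states plus the largest number of transitions selected by a stationary policy. Up to a polynomial factor, the time is $2^{O(m^{2/3}\log^{5/3}m)}$. With horizon $h$ and a bounded number of states per stage, it is $2^{O(\sqrt h\log^{3/2}h)}$. The first bound also holds for processes with cycles, when only terminating trajectories are evaluated and their length breaks ties. A randomized variant runs in polynomial time if all but a bounded number of the degrees occur at a bounded number of states.

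*Keywords:* Possibilistic Markov decision processes; Lexicographic comparisons; Policy iteration; Subexponential algorithms; Symbolic determinants

## 1. Introduction

Sequential decision under uncertainty is most often modeled by Markov decision processes (MDPs) and expected utility [1]. When plausibility and preference are only known on an ordinal scale, one can use the optimistic and pessimistic utilities of possibility theory instead [2,3]. These utilities aggregate by min and max, so a single trajectory can hide every other difference between two policies. This is the *drowning effect*.

Fargier and Sabbadin [4] removed this effect in one-step problems by lexicographic comparisons. Ben Amor, El Khalfi, Fargier and Sabbadin [5] extended their criteria, $lmax(lmin)$ and $lmin(lmax)$, to finite horizons. They proved that both are strictly monotonic refinements of the qualitative utilities and can be optimized by backward induction. In an MDP with horizon $h$ and branching factor $b$, their algorithm handles matrices with up to $b^h$ lines. Truncating the matrices, as is done in [5] and for stationary processes in [6], lowers the cost but gives up exact optimality.

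The present paper keeps exact optimality and avoids the exponential cost. Let $m$ be the number of terminal states plus the largest number of transitions selected by a stationary policy. Theorem 1 gives the following running times for explicitly given processes, up to a factor polynomial in the input length.

- On any scale, an optimal policy is found deterministically in time $2^{O(m^{2/3}\log^{5/3}m)}$.
- With a finite horizon and at most $w$ states per stage, it is found deterministically in time $2^{O(\sqrt{mw}\log^{3/2}m)}$. For bounded $w$, the factor $b^h$ of [5] becomes $2^{O(\sqrt h\log^{3/2}h)}$.
- If at most $\kappa$ degrees occur at more than $r$ states, with $\kappa$ and $r$ fixed, it is found in randomized polynomial time.

The first and third bounds need no horizon. They cover processes with cycles, where we evaluate the terminating trajectories and use their length to break ties.

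The main step is to find the lexicographically dominant term of a symbolic determinant. The general results on degrees and signs of arithmetic circuits [7,8] give bounds in the counting hierarchy, which do not yield subexponential time. The polynomial algorithms of [9] treat noncommuting variables, whereas the criteria of [5] ignore the order of the degrees along a trajectory.

We build on several earlier ideas. MDPs over ordered fields of functions appear in [10], and our count of policy iterations adapts the action elimination argument of [11–13]. Measuring a polynomial by the transcendence degree of its coefficients is Kalorkoti's version of Nechiporuk's method [14]. Similar parameter counts give lower bounds for determinants in [15,16]. Hybrid arguments, and the recovery of a polynomial from an equation it satisfies, come from hardness versus randomness [17,18]. Our derandomization uses a dimension argument in the style of Heintz and Schnorr [19] and the matrices of Gabizon and Raz [20].

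Section 2 recalls the model and the criteria. Section 3 reduces optimization to polynomially many comparisons of two actions. Section 4 shows how to make such a comparison, and Section 5 derives the complexity bounds. The proofs are in the Appendix.

## 2. Background and problem

### 2.1. Possibilistic Markov decision processes

Let $L\subseteq[0,1]$ be a finite scale, which is part of the input. A *process* consists of:

- a finite set $S$ of states, with a subset $G$ of terminal states;
- a utility function $u:G\to L$;
- for each $s\notin G$, a finite nonempty set $A_s$ of actions;
- for each $s\notin G$ and $a\in A_s$, a normalized possibility distribution $\pi(\cdot|s,a):S\to L$.

The transitions of $(s,a)$ lead to the states of $Succ(s,a)=\{s':\pi(s'|s,a)>0\}$. All states, actions and transitions are listed in the input. We put
$$m=|G|+\sum_{s\notin G}\max_{a\in A_s}|Succ(s,a)|,\qquad K=\sum_{s\notin G}|A_s|.$$
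Thus $|S|\le m$, and $m$ is at most the input length. We assume $m\ge2$. Logarithms are in base 2.

The process has *finite horizon* $h\geq 1$ if $S$ is partitioned into stages $S_0,\dots,S_h$, with $G=S_h$ and every transition going from one stage to the next. This is the model of [5]. If stages have at most $w$ states and actions have at most $b$ successors, then $m\le(h+1)wb$.

A *history* is a finite sequence of consecutive transitions from an initial state. A *policy* $\delta$ chooses an action after each history that ends outside $G$. It is *stationary* if this choice depends only on the last state. A *trajectory* of $\delta$ is a history that follows $\delta$ and ends in $G$. Writing $\pi_1,\dots,\pi_\ell$ for the possibility degrees along a trajectory $\tau$ and $u_\tau$ for its final utility, the qualitative utilities are
$$u_{opt}(\delta)=\max_{\tau\in\delta}\min(\pi_1,\dots,\pi_\ell,u_\tau),\qquad u_{pes}(\delta)=\min_{\tau\in\delta}\max(1-\pi_1,\dots,1-\pi_\ell,u_\tau),$$
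with $\max\emptyset=0$ and $\min\emptyset=1$. A run that never terminates therefore brings nothing to the optimist and costs nothing to the pessimist.

### 2.2. The lexicographic criteria

The criterion $lmax(lmin)$ ranks trajectories by the leximin order on the vectors $(\pi_1,\dots,\pi_\ell,u_\tau)$: the vectors are sorted increasingly and compared lexicographically. The trajectories of each policy are then listed from best to worst, and the lists are compared lexicographically.

The criterion $lmin(lmax)$ uses the vectors $(1-\pi_1,\dots,1-\pi_\ell,u_\tau)$ sorted decreasingly (leximax), and lists the trajectories from worst to best.

For lists of unequal lengths we follow the padding rule of [5], which appends lines of 0's in the first case and lines of 1's in the second. The criteria can then be stated by counting. Consider the classes of equivalent trajectories in which $\delta$ and $\delta'$ have different numbers of trajectories.

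- $\delta\succ_{lmax(lmin)}\delta'$ if the best such leximin class contains more trajectories of $\delta$.
- $\delta\succ_{lmin(lmax)}\delta'$ if the worst such leximax class contains fewer trajectories of $\delta$.

If there is no such class, the policies are indifferent.

We use the same definition when there is no horizon. A short vector is then padded with a symbol above 1 for leximin, and below 0 for leximax. This amounts to padding with the neutral degree and breaking the remaining ties by length. It changes nothing when the horizon is finite.

### 2.3. The cost of exact comparisons

One can store equivalent trajectories once, with a multiplicity. This is efficient on a fixed scale, but not in general.

**Example 1.** Take two states per stage, final utilities 1, and distinct degrees $\beta_1,\dots,\beta_h\in(0,1)$. Suppose that, from each state of $S_{t-1}$, a policy reaches one state of $S_t$ with possibility 1 and the other with possibility $\beta_t$. Then $m=4h+2$, and the policy has $2^h$ pairwise inequivalent trajectories.

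The big-stepped numbers of [5, Section 5] do not avoid this cost, since their bit length is multiplied by about $h+1$ at each level of the scale.

## 3. Policy iteration for lexicographic criteria

### 3.1. Values as formal series

We replace the big-stepped numbers of [4,5] by formal variables, without normalizing them. Put $\bar u=u$ in the optimistic case and $\bar u=1-u$ in the pessimistic case. A degree *occurs at* $s$ if it labels a transition leaving $s$, or if $s\in G$ and it equals $\bar u(s)$. Let $\alpha_1<\dots<\alpha_k$ be the degrees that occur, and attach a variable $x_i=x(\alpha_i)$ to each.

For a nonzero series $F\in\mathbb Z[[x_1,\dots,x_k]]$, let $\operatorname{ord}F$ be the lexicographically least exponent vector in $F$. The corresponding term is the *dominant term*. We write $F>0$ if its coefficient is positive, and set $\operatorname{ord}0=\infty$.

For a history $\eta$, let $s_\eta$ be its last state and $x^\eta$ the product of the variables of its transitions. For $s\in G$, put $R(s)=x(\bar u(s))$ in the optimistic case and $R(s)=-x(\bar u(s))$ in the pessimistic case. Put $R(s)=0$ outside $G$. The *value* of $\delta$ at $s$ is
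$$V^\delta(s)=\sum_\tau x^\tau R(s_\tau),$$
where $\tau$ ranges over the trajectories of $\delta$ from $s$.

**Proposition 1.** *In every process, both criteria are well defined, and $\delta\succeq\delta'$ from $s$ if and only if $V^\delta(s)\ge V^{\delta'}(s)$. They are complete and transitive, and refine $u_{opt}$ and $u_{pes}$ respectively. They are strictly monotonic: two policies that differ only after a history that both can generate are ranked as their continuations are.*

### 3.2. Polynomially many comparisons suffice

Let $p_{s,a}$ be the row vector with entry $x(\pi(s'|s,a))$ at each $s'\in Succ(s,a)$, and 0 elsewhere. For stationary $\delta$, let $P^\delta$ have row $p_{s,\delta(s)}$ at $s\notin G$ and a zero row at $s\in G$. Then
$$V^\delta=R+P^\delta V^\delta=(I-P^\delta)^{-1}R.$$

**Algorithm 1: Lexicographic policy iteration.**

1. Start from any stationary policy $\delta$.
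2. For each $s\notin G$, choose $\delta'(s)\in A_s$ maximizing $p_{s,a}V^\delta$. Keep $\delta(s)$ if it is a maximizer.
3. If $\delta'=\delta$, return $\delta$. Otherwise replace $\delta$ by $\delta'$ and go to step 2.

**Proposition 2.** *Algorithm 1 stops after at most $K+1$ rounds. The policy it returns is optimal from every state, among all policies.*

Hence at most $K(K+1)$ comparisons of two actions are needed. To compare $a$ and $a'$ at $s$, put
$$M=\begin{pmatrix}I-P^\delta&-R\\ p_{s,a}-p_{s,a'}&0\end{pmatrix},\qquad f=\det M=\det(I-P^\delta)\,(p_{s,a}-p_{s,a'})V^\delta .\tag{1}$$
The factor $\det(I-P^\delta)$ has constant term 1, so it is positive. The comparison is therefore decided by the sign of the dominant coefficient of $f$, and $f=0$ means a tie.

Discard the variables absent from $M$ and renumber the others $x_1,\dots,x_k$, in the same order. Let $r_i\geq 1$ be the number of rows of $M$ in which $x_i$ occurs. The last row contributes at most $2m$ to $\sum_i r_i$, and the other rows at most $m$. Therefore
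$$k\le\sum_i r_i\le 3m,\qquad \deg f\le d:=m+1.\tag{2}$$

Suppose that the horizon is finite, with at most $w$ states per stage, and that $s\in S_t$. Then $\det(I-P^\delta)=1$, and
$$f=C_tC_{t+1}\cdots C_h.\tag{3}$$
Here $C_t$ is the restriction of $p_{s,a}-p_{s,a'}$ to $S_{t+1}$, and $C_h$ is the restriction of $R$ to $S_h$. Each other $C_j$ is the block of $P^\delta$ from $S_j$ to $S_{j+1}$. These factors have at most $w$ rows and columns, and $x_i$ occurs in at most $r_i$ of their rows altogether. When there is no horizon we set $w=\infty$.

## 4. Comparing two actions without listing trajectories

Put $f^{(0)}=f$. For $t=1,\dots,k$, let $f^{(t)}\in\mathbb Z[x_{t+1},\dots,x_k]$ be the coefficient of the lowest power $x_t^{\mu_t}$ occurring in $f^{(t-1)}$. If $f=0$, let every $f^{(t)}$ be 0. The integer $f^{(k)}$ is the dominant coefficient we seek.

One value of $f^{(t)}$ can be interpolated from $d+1$ values of $f^{(t-1)}$, but these costs multiply over the $k$ steps. We keep instead a small table of values, and rebuild the missing ones at each step from an equation shared by all the $f^{(t)}$.

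### 4.1. Equations on cubes

We identify sets of variables with sets of indices. The *load* of such a set $W$ is $\sum_{i\in W}r_i$. Let
$$D(e)=12\,e\min(e,w).$$

**Proposition 3.** *Let $W\neq\emptyset$ have load at most $e$. There is an integer polynomial $F_W(x_W,y)$, of degree at most $5e$ and with at most $D(e)$ variables $y$, such that $f=F_W(x_W,\theta)$ for a tuple $\theta$ of rational functions of the variables outside $W$. Its expansion can be computed in time $(5e)^{O(D(e))}\operatorname{poly}(m)$.*

The tuple $\theta$ is never computed.

Fix an integer $r\ge1$. Call $x_i$ *light* if $r_i\le r$, and *heavy* otherwise. Let $\kappa$ be the number of heavy variables, so that $\kappa\le3m/r$. Let $q$ be the least positive integer for which $Q=2^q$ satisfies
$$Q>4D(qr)\log(5qrQ).\tag{4}$$
Since $D(qr)\le12q^2r^2$, and since $q\ge2$ and $q-1$ fails (4), we have
$$q=O(\log 2r),\qquad Q=O(D(qr)\log 2r).\tag{5}$$

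Let $T$ be a set of $q$ light variables. Introduce two indeterminates $x_{i,0},x_{i,1}$ for each $i\in T$. For a polynomial $g$ and a *corner* $\sigma\in\{0,1\}^T$, let $g_\sigma$ be obtained by substituting $x_{i,\sigma_i}$ for $x_i$, for all $i\in T$.

**Proposition 4.** *For each such $T$ one can compute, in time $2^{O(Q)}\operatorname{poly}(m)$, a nonzero homogeneous multilinear integer polynomial $\Phi_T$ in $Q$ variables $v_\sigma$ such that*
$$\Phi_T\big((f^{(t)}_\sigma)_\sigma\big)=0\qquad\text{whenever }T\subseteq\{t+1,\dots,k\}.$$

**Example 2.** The simplest equation of this kind arises for a product $g=g'(x_2,x_1)\,g''(x_3,x_1)$ and $T=\{2,3\}$. Here $g_{00}g_{11}-g_{01}g_{10}=0$. By homogeneity, the lowest coefficient of $g$ in $x_1$ satisfies the same equation. By multilinearity, three generic corners determine the fourth.

### 4.2. Elimination on a grid

A *grid* is a family of integers $\gamma_{i,j}$, with $1\le i\le k$ and $0\le j\le d$. An index $\nu\in\{0,\dots,d\}^{\{t+1,\dots,k\}}$ designates the point $(\gamma_{i,\nu_i})_{i>t}$. Its *weight* is the number of light $i$ with $\nu_i\ne0$.

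A *grid cube* in the directions $T$ is given by an ordered pair of distinct indices for each $i\in T$, and one index for each other coordinate. The *base cube* uses the pair $(0,1)$ on $T$ and the index 0 elsewhere.

For a set $J$ of corners, $\partial_J$ denotes differentiation with respect to all the $v_\sigma$ with $\sigma\in J$. The following polynomials in the $\gamma_{i,j}$ are called *tests*:

- (T1) $\gamma_{i,j}-\gamma_{i,j'}$, for $j\ne j'$;
- (T2) the value of $f^{(t)}$ at the index $\nu=0$, for $0\le t\le k$;
- (T3) $\partial_J\Phi_T$ applied to the values of $f^{(t)}$ on a grid cube in the directions $T\subseteq\{t+1,\dots,k\}$, for any $t$, $T$, $J$ and cube.

A grid is *generic* if every test that vanishes on it is the zero polynomial.

**Algorithm 2: Dominant coefficient.**

*Data:* the matrix $M$, the threshold $r$ and a generic grid.

1. Compute all the $\Phi_T$. Tabulate $f$ at all indices of weight at most $q$. If the value at $\nu=0$ is 0, return 0.
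2. For $t=1,\dots,k$, given the table of $f^{(t-1)}$:
   - (a) For each set $T\subseteq\{t,\dots,k\}$ of $q$ light variables, find a smallest $J$ such that $\partial_J\Phi_T$ is nonzero at the values on the base cube. Choose $\sigma_T\in J$ and put $\Psi_T=\partial_{J\setminus\{\sigma_T\}}\Phi_T$.
   - (b) For each $\nu$ of weight $q+1$, choose a set $T$ of $q$ light coordinates where $\nu$ is nonzero. Order each pair $\{0,\nu_i\}$, $i\in T$, so that $\nu$ is the corner $\sigma_T$ of the resulting cube. Solve $\Psi_T=0$ for the value at $\nu$.
   - (c) For each $\nu'$ of weight at most $q$ on the coordinates $t+1,\dots,k$, interpolate a polynomial in $x_t$ from the values at $(0,\nu'),\dots,(d,\nu')$. Let $\mu$ be the lowest exponent obtained for $\nu'=0$. The coefficients of $x_t^{\mu}$ form the next table.
3. Return the only entry of the last table.

**Proposition 5.** *On a generic grid of $\beta$-bit integers, Algorithm 2 returns $f^{(k)}$ in time $m^{O(\kappa+q)}\,2^{O(Q)}\,\beta^{O(1)}$.*

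## 5. Complexity of lexicographic optimization

It remains to supply a generic grid. A random one will do. To obtain an explicit one, we use Proposition 3 again and express the whole grid in terms of few indeterminates, without making any nonzero test vanish.

**Proposition 6.**

*(a) For $0<\varepsilon<1$ and a suitable $\beta=O(m\log m+Q+\log(1/\varepsilon))$, a grid of independent uniform $\beta$-bit integers is generic with probability at least $1-\varepsilon$.*

*(b) If $r\le m$, a generic grid can be constructed deterministically in time $2^{O(Q)}m^{O(m/r+D(qr))}$.*

Balancing the two terms of the last exponent gives the main result.

**Theorem 1.** *Consider an explicitly given process and either criterion of Section 2.2. Some stationary policy is optimal from every state, among all policies. Up to a factor polynomial in the input length, such a policy can be computed:*

1. *deterministically, in time $2^{O(m^{2/3}\log^{5/3}m)}$;*
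2. *deterministically, in time $2^{O(\sqrt{mw}\,\log^{3/2}m)}$, if the horizon is finite and each stage has at most $w$ states;*
3. *with probability at least $2/3$, in time $m^{O(\kappa+\log2r)}\,2^{O(r^2\log^3 2r)}$, if at most $\kappa$ degrees occur at more than $r$ states, for a given integer $r\ge1$.*

In the first two bounds, the numbers of actions and of levels of the scale affect only the polynomial factor. For bounded $w$ we have $m=O(h)$, so the second bound is $2^{O(\sqrt h\log^{3/2}h)}$.

The third bound is polynomial on a fixed scale. It is also polynomial on large scales whose degrees, apart from a few such as 1, are each used at boundedly many states. Example 1 is of this kind.

## 6. Conclusion

The lexicographic criteria of [5] can be optimized exactly, on any scale, in deterministic time subexponential in the size of the process. Once length is used to break ties between terminating trajectories, the finite horizon is no longer needed, either for this bound or for refinement and strict monotonicity.

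The gain is asymptotic. The constants are large and we report no experiments. On a wide process with a short horizon, $b^h$ may be smaller than our bounds, and backward induction then remains preferable. We do not settle whether polynomial time is possible in general.

## Appendix. Proofs

### Proof of Proposition 1

The lexicographic order on $\mathbb N^k$ is a well-order compatible with addition. Hence dominant terms exist and multiply, and $\mathbb Z[[x_1,\dots,x_k]]$ is a totally ordered ring. We record one more fact.

**(S)** *Suppose that each monomial occurs in only finitely many members of a family of nonnegative series. Then their sum is nonnegative, and its order is the least of their orders.*

Indeed, if some member is nonzero, the least order exists, and all contributions to that monomial are positive. In particular, $0\le F\le F'$ implies $\operatorname{ord}F\ge\operatorname{ord}F'$.

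Consider the optimistic case. The monomial of a trajectory records the multiplicity of each degree in its vector. Two padded, sorted vectors first differ at the lowest degree whose multiplicities differ, and the vector with fewer copies is better. So leximin classes correspond to monomials, and better classes have lexicographically smaller exponents.

There are finitely many trajectories of each length. The coefficients of $V^\delta(s)$ are therefore finite, and they count the trajectories in each class. The best class in which two policies differ gives the dominant term of $V^\delta(s)-V^{\delta'}(s)$. This proves the equivalence, and with it completeness and transitivity.

If $u_{opt}(\delta)=\alpha>u_{opt}(\delta')$, some trajectory of $\delta$ has all its entries at least $\alpha$, while each trajectory of $\delta'$ has an entry below $\alpha$. The best class of $\delta$ is then better than every class of $\delta'$, so $\delta\succ\delta'$.

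For the pessimistic case, apply $\alpha\mapsto1-\alpha$ to all entries. This turns the leximax order into the reverse of the leximin order on the vectors $(\pi_1,\dots,\pi_\ell,1-u_\tau)$. Likewise, $u_{pes}$ is 1 minus the optimistic utility for $1-u$. The claims follow from the optimistic case, and the sign of $R$ accounts for the reversal.

Finally, if two policies differ only after a common history $\eta$, the difference of their values is $x^\eta$ times the difference of the values of their continuations. This gives strict monotonicity. ∎

### Proof of Proposition 2

For stationary $\delta$ and $s\notin G$, put $g^\delta(s,a)=p_{s,a}V^\delta-V^\delta(s)$. Every policy $\delta'$ satisfies
$$V^{\delta'}(s)-V^\delta(s)=\sum_\eta x^\eta\,g^\delta(s_\eta,\delta'(\eta)),\tag{6}$$
where $\eta$ ranges over the histories of $\delta'$ from $s$ that end outside $G$. Indeed, the sum over histories of length less than $\ell$ telescopes to the left side, up to monomials of total degree at least $\ell$.

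By (6) and (S), a round that changes the policy lowers no value and raises the value of each state whose action changes. No policy is repeated, so the algorithm stops at some $\delta^*$. At that point $g^{\delta^*}\le0$ everywhere, and (6) shows that $\delta^*$ is optimal among all policies.

To count the rounds, put $\Delta=-g^{\delta^*}\ge0$. For stationary $\delta$, let $E^\delta=V^{\delta^*}-V^\delta$ and $\omega(\delta)=\min_s\operatorname{ord}E^\delta(s)$. By (6) and (S),
$$\omega(\delta)=\min_{s\notin G}\operatorname{ord}\Delta(s,\delta(s)).$$
So $\omega$ takes at most $K$ finite values. If $\delta'$ follows $\delta$ in the algorithm, then, componentwise,
$$V^{\delta'}=R+P^{\delta'}V^{\delta'}\ge R+P^{\delta'}V^\delta\ge R+P^{\delta^*}V^\delta .$$
Hence $0\le E^{\delta'}\le P^{\delta^*}E^\delta$. Every nonzero entry of $P^{\delta^*}$ is a variable, so $\omega(\delta')>\omega(\delta)$ whenever $\omega(\delta)$ is finite. After at most $K$ rounds we have $V^\delta=V^{\delta^*}$, and the next round is the last. ∎

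### Proof of Proposition 3

**Case $e\le w$.** Each pair formed by a row of $M$ and a variable of $W$ occurring in it contributes a matrix of rank one. Thus $M=B+UXZ$, where $B$ is free of $x_W$, the matrices $U$ and $Z$ are integer, and $X$ is a diagonal matrix of order at most $e$ with variables of $W$ on its diagonal.

Let $\Xi$ be obtained from $X$ by replacing each $x_i$ by a parameter $\xi_i$. Let $Y$ be a square matrix of parameters, and put
$$F_W=y_0\det\big(I+(X-\Xi)Y\big).$$
This polynomial has degree at most $2e+1$ and at most $1+e+e^2\le D(e)$ parameters.

If $f=0$, take $y_0=0$. Otherwise choose rational $\xi_i$ at which $f$ remains a nonzero polynomial in the other variables. Then $B'=B+U\Xi Z$ is invertible over the field of rational functions of these variables. The values $y_0=\det B'$ and $Y=Z(B')^{-1}U$ give $F_W=f$.

**Case $e>w$.** We use (3). As above, write $C_j=B_j+U_jX_jZ_j$, with $X_j$ of order $e_j$ and $\sum_je_j\le e$.

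Scan the factors from left to right and cut them into blocks. A factor with $e_j>w$ forms a block by itself. Any other block is extended as long as the sum of its $e_j$ stays at most $w$. Two consecutive blocks together have sum greater than $w$. There are thus at most $2e/w+1\le3e/w$ blocks.

In a block of the first kind, replace the at most $w^2$ entries of $B_j$ by parameters.

A block $C_a\cdots C_{a'}$ of the second kind, with sum $e'\le w$, expands as
$$Y+\sum_{\ell\ge1}\ \sum_{a\le j_1<\dots<j_\ell\le a'}Y'_{j_1}X_{j_1}Y_{j_1j_2}X_{j_2}\cdots X_{j_\ell}Y''_{j_\ell},$$
where
$$Y=B_a\cdots B_{a'},\qquad Y'_j=B_a\cdots B_{j-1}U_j,$$
$$Y_{jj'}=Z_jB_{j+1}\cdots B_{j'-1}U_{j'},\qquad Y''_j=Z_jB_{j+1}\cdots B_{a'}.$$
These matrices are free of $x_W$ and have at most $(w+e')^2\le4w^2$ entries altogether. Replace these entries by parameters. Only indices with $e_j\ge1$ contribute, so the degree is at most $2e'+1$.

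Let $F_W$ be the product of the blocks. It has at most $4w^2\cdot3e/w=D(e)$ parameters, and its degree is at most $2e+3e/w\le5e$.

In both cases $F_W$ is given by an explicit expression. Expanding it involves at most $2D(e)$ variables and degrees at most $5e$, which gives the time bound. ∎

### Proof of Proposition 4

Apply Proposition 3 to $T$, with $e=qr$. The $Q$ polynomials $(F_T)_\sigma$ have degree at most $5e$ and involve at most $D(e)+2q\le2D(e)$ indeterminates. By (4), the products of $Q/2$ of them with distinct indices lie in a space of dimension at most
$$(5eQ/2+1)^{2D(e)}\le(5eQ)^{2D(e)}<2^{Q/2}\le\binom Q{Q/2}.$$
These products are therefore linearly dependent over $\mathbb Q$.

An integer dependence is found by expansion and Gaussian elimination in time $2^{O(Q)}\operatorname{poly}(m)$. It is a nonzero multilinear form $\Phi_T$ of degree $Q/2$. Since $\theta$ does not involve $x_T$, the substitution $y=\theta$ gives the equation for $t=0$.

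The other equations follow from a general fact, which we use again below.

**(H)** *Let $W\subseteq\{t+1,\dots,k\}$. Let each of the operations $\ell_1,\dots,\ell_n$ either substitute new indeterminates for $x_W$, or extract the coefficient of a monomial in $x_W$. If a homogeneous polynomial $\Phi$ over $\mathbb Q$ vanishes at $(\ell_jf)_j$, then it vanishes at $(\ell_jf^{(t)})_j$.*

We may assume $f\ne0$. Suppose that the equation holds for $f^{(i-1)}$, with $i\le t$. Since $i\notin W$,
$$\ell_jf^{(i-1)}=x_i^{\mu_i}\big(\ell_jf^{(i)}+x_ig_j\big)$$
for some polynomials $g_j$. Divide the equation by $x_i^{\mu_i\deg\Phi}$ and set $x_i=0$. This gives the equation for $f^{(i)}$, and (H) follows by induction. ∎

### Proof of Proposition 5

By (T2), step 1 returns 0 exactly when $f=0$. Assume that $f\ne0$ and that the table of $f^{(t-1)}$ is correct.

*Step (a).* The corners of a base cube have weight at most $q$, so their values are known. A suitable $J$ exists, because differentiating $\Phi_T$ along one of its monomials gives a nonzero constant. By Proposition 4, $J\ne\emptyset$. By multilinearity,
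$$\Psi_T=v_{\sigma_T}\,\partial_J\Phi_T+\Psi',$$
where neither $\partial_J\Phi_T$ nor $\Psi'$ involves $v_{\sigma_T}$.

Once the level, the set $T$ and the derivative are fixed, the tests (T3) of different grid cubes differ only by a renaming of variables. By minimality of $J$, the test of $\Psi_T$ vanishes on the base cube. By genericity it is the zero polynomial, so $\Psi_T$ vanishes on every grid cube in the directions $T$. The test of $\partial_J\Phi_T$ is nonzero on the base cube, so by genericity it is nonzero on every such cube.

*Step (b).* All corners of the chosen cube other than $\nu$ have weight at most $q$. By the preceding paragraph, the value at $\nu$ satisfies a linear equation with known coefficients and nonzero leading coefficient. It is therefore computed correctly.

*Step (c).* The indices $(j,\nu')$ have weight at most $q+1$, and the interpolation nodes are distinct by (T1). The coefficients of $f^{(t-1)}$ below $x_t^{\mu_t}$ vanish identically. That of $x_t^{\mu_t}$ is nonzero at $\nu'=0$, by (T2). Hence $\mu=\mu_t$, and the next table is that of $f^{(t)}$.

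*Running time.* There are at most $k^q$ sets $T$, and at most $(d+1)^\kappa(kd+1)^{q+1}$ indices of weight at most $q+1$. Each costs $2^{O(Q)}\operatorname{poly}(m)$ arithmetic operations.

Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients. The entries of $M$ are affine forms with coefficients in $\{-1,0,1\}$, so
$$\|f^{(t)}\|\le\|f\|\le H:=\big((m+1)(3m+1)\big)^{m+1}.\tag{7}$$
Every table entry is a value of some $f^{(t)}$ on the grid, and so has $\beta\operatorname{poly}(m)$ bits. All intermediate numbers then have $2^{O(Q)}\operatorname{poly}(m,\beta)$ bits. ∎

### Proof of Proposition 6

**(a)** There are $2^{O(m\log m+Q)}$ tests, each of degree at most $Qd$, and they do not depend on the random choices. By the Schwartz–Zippel lemma [21], a nonzero polynomial of degree at most $Qd$ vanishes at independent uniform $\beta$-bit integers with probability at most $Qd/2^\beta$. A union bound gives the claim.

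**(b)** We proceed in four steps.

*Step 1: a symbolic grid.* Each heavy variable forms a group by itself. Collect the light variables into groups, closing a group as soon as its load exceeds $r$. A light group has load at most $2r$, and hence at most $2r$ variables. All groups but at most one have load greater than $r$, so there are at most $3m/r+1$ groups. Put
$$D'=D((q+2)r)+1+2q,\qquad N=D'+4r.$$
Take indeterminates $c_1,\dots,c_N$, shared by all groups, and one indeterminate $z_W$ for each group $W$. With $\Lambda(z)=\sum_{l=1}^Nc_lz^l$, substitute
$$\gamma_{i,j}\ \longmapsto\ \Lambda\big(z_W^{\,i(d+1)+j}\big)\qquad(i\in W).\tag{8}$$
The exponents $i(d+1)+j$ are positive and distinct, so the tests (T1) remain nonzero. Let $g$ be a nonzero test (T2) or (T3), built from $f^{(t)}$. Put $T=\emptyset$ for (T2). We show that $g$ remains nonzero.

*Step 2: the coefficients of $g$.* Let $W$ be a light group. At most $2|W|\le4r$ of its grid variables occur in $g$. We claim that the coefficients of $g$, as a polynomial in these variables, generate a field of transcendence degree at most $D'$ over $\mathbb Q$.

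Let $W'=(W\cup T)\cap\{t+1,\dots,k\}$. If $W'$ is empty, there is only one coefficient and the claim is clear. Otherwise $W'$ has load at most $(q+2)r$. Put $D_0=D((q+2)r)$. By Proposition 3, the coefficients of $f$ with respect to $x_{W'}$ lie in a field of transcendence degree at most $D_0$.

Take any $D_0+2$ of these coefficients and multiply them by a new indeterminate. The products are algebraically dependent. A nonzero homogeneous component of a dependence then vanishes at the coefficients themselves. By (H), it also vanishes at the corresponding coefficients of $f^{(t)}$. So the coefficients of $f^{(t)}$ with respect to $x_{W'}$ generate a field of transcendence degree at most $D_0+1$.

All the points used in $g$ have the same coordinates outside $T$. The coefficients of $g$ are therefore polynomials in one renamed copy of these coefficients of $f^{(t)}$, and in at most $2q$ grid variables belonging to $T$. This proves the claim.

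*Step 3: substituting one group at a time.* Suppose that (8) has been applied to some groups and that the result $\tilde g$ is nonzero. Let $W$ be the next group, and put $z=z_W$. View $\tilde g$ as a polynomial in the grid variables of $W$. Let $\mathbb F$ be the field generated by its coefficients, and $\mathbb F'=\mathbb F(c_1,\dots,c_N)$. The indeterminate $z$ is transcendental over $\mathbb F'$.

If $W$ is heavy, at most one of its grid variables occurs. It is replaced by a nonconstant polynomial in $z$, so the result is nonzero.

If $W$ is light, let $n\le4r$ of its grid variables occur. We may assume $n\geq1$. They are replaced by $\lambda_i=\Lambda(z^{a_i})$, where $a_1<\dots<a_n$. It suffices to show that $\lambda_1,\dots,\lambda_n$ are algebraically independent over $\mathbb F$.

Substitution preserves algebraic relations, so Step 2 shows that $\mathbb F$ has transcendence degree at most $D'$ over $\mathbb Q$. Hence $\mathbb F'$ has transcendence degree at least $N-D'\ge n$ over $\mathbb F$. Choose a transcendence basis of this extension among the $c_l$. In characteristic zero, the partial derivatives with respect to $n$ of its elements extend to $\mathbb F$-derivations $\mathsf d_1,\dots,\mathsf d_n$ of $\mathbb F'$. The matrix $(\mathsf d_jc_l)$ contains an identity submatrix of order $n$. The polynomials
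$$\Lambda_j(z)=\sum_l(\mathsf d_jc_l)\,z^l\qquad(1\le j\le n)$$
are thus linearly independent over $\mathbb F'$. Extend the derivations by $\mathsf d_jz=0$, so that $\mathsf d_j\lambda_i=\Lambda_j(z^{a_i})$.

The matrix $(\Lambda_j(z^{a_i}))_{j,i}$ is nonsingular. Indeed, after invertible row operations over $\mathbb F'$, we may assume that the $\Lambda_j$ have degrees $b_1<\dots<b_n$. By the strict rearrangement inequality, the diagonal product is then the only term of the determinant that reaches degree $\sum_ia_ib_i$.

Suppose that a nonzero polynomial over $\mathbb F$ vanishes at $(\lambda_1,\dots,\lambda_n)$, and take one of least degree. Apply the $\mathsf d_j$ to this equation. By nonsingularity, all partial derivatives of the polynomial vanish at the same point. By minimality they are zero polynomials. The polynomial is then a nonzero constant, which is a contradiction.

By induction on the groups, $g$ remains nonzero under (8).

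*Step 4: passing to integers.* Each nonzero test has become a nonzero integer polynomial in
$$N'\le N+3m/r+1=O(m/r+D(qr))$$
indeterminates. Its degree is less than
$$d_0=1+Qd\big(1+N(k+1)(d+1)\big),$$
and $d_0=\operatorname{poly}(m)$ since $r\le m$. By (7), its norm is at most $2N(HN^d)^Q\max(1,\max_T\|\Phi_T\|)$. We can thus compute $\beta_0=2^{O(Q)}\operatorname{poly}(m)$ such that all these norms are less than $2^{\beta_0}$.

Number the indeterminates from 0, and replace the $j$th by $\zeta^{d_0^{\,j}}$. Distinct monomials receive distinct powers of $\zeta$. We obtain nonzero integer polynomials in $\zeta$ of norm less than $2^{\beta_0}$, and none of them vanishes at $\zeta=2^{\beta_0}$. With this value, (8) is a generic integer grid. Its bit length and its construction time are $2^{O(Q)}m^{O(N')}$. ∎

### Proof of Theorem 1

By Propositions 1 and 2 and equation (1), it suffices to compute at most $K(K+1)$ dominant coefficients.

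Let $1\le r\le m$. By (5), $q=O(\log m)$ and $Q=O(D(qr)\log m)$. Moreover $q\le D(qr)$, and there are at most $3m/r$ heavy variables. By Propositions 5 and 6(b), each coefficient is computed deterministically in time
$$2^{O\left((m/r+D(qr))\log m\right)}.$$

1. We always have $D(qr)=O(r^2\log^2m)$. Take $r=\lceil(m/\log^2m)^{1/3}\rceil$. Both $m/r$ and $D(qr)$ are then $O(m^{2/3}\log^{2/3}m)$.

2. With a finite horizon, $D(qr)=O(rw\log m)$. If $w\log m\le m$, take $r=\lceil\sqrt{m/(w\log m)}\,\rceil$. Both terms are then $O(\sqrt{mw\log m})$. If $w\log m>m$, the first bound already implies the second.

3. Only the last row of $M$ is not the row of a state. With the threshold $r+1$, at most $\kappa$ variables are therefore heavy. By (5), $q=O(\log2r)$ and $Q=O(r^2\log^32r)$. For each comparison, draw a new grid as in Proposition 6(a), with $\varepsilon=1/(3(K+1)^2)$. With probability at least $2/3$, all these grids are generic. In that case the policy is optimal, and Proposition 5 gives the running time. The computation is stopped if a step fails or if this time is exceeded. ∎
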